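\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\cH{\mathcal{H}}
\def\BQ{\hat{\Pi}_{\textup{BQ}}}
\def\MLBQ{\hat{\Pi}_{\textup{MLBQ}}}
\def\MSE{\textup{MSE}}
\def\Err{\textup{Err}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Convergence Rates for Multilevel Bayesian Quadrature\\ with Any Sobolev Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel Bayesian quadrature integrates an expensive model by placing Gaussian process priors on the differences between its successive approximations. For a kernel of Sobolev order $\alpha$ and differences of smoothness $\beta$, the known error of a level with $n$ points in dimension $d$ is $n^{-\min\{\alpha,\beta\}/d}$. We show that a suitable choice of points improves this to $n^{-\min\{\alpha+d/2,\beta\}/d}$ in the worst case, with a logarithmic factor when $\beta=\alpha+d/2$, and to $n^{-\min\{\alpha,\beta\}/d-1/2}$ in root mean square. The prior and the estimator are unchanged, the points are quasi-uniform, and no boundary conditions are imposed. The results hold for every kernel whose Hilbert space is norm-equivalent to a Sobolev space, and every density on a box that is bounded above and away from zero. We prove that both exponents are the best possible in this setting. For $\beta\le\alpha$, no randomised algorithm with the same evaluation budget does better by more than a constant.
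\end{abstract}

\section{INTRODUCTION}

We study the approximation of an integral $\Pi[f]=\int_\Omega f\,d\Pi$ when each value of $f$ requires a costly simulation. A typical example is the mean output of a differential equation with uncertain parameters. Solving the equation on coarser meshes gives cheaper approximations of $f$, and \emph{multilevel Monte Carlo} (MLMC; \citealp{giles}) uses them to move most of the work away from the finest mesh.

\citet{li} replaced the sample averages in MLMC by \emph{Bayesian quadrature} (BQ; \citealp{ohagan,briol}). Their method, \emph{multilevel Bayesian quadrature} (MLBQ), returns a posterior distribution for the integral. Their main theorem bounds the error of a level with $n$ well-spread points by $n^{-\tau/d}$, where $\tau$ is the smaller of the smoothness $\alpha$ of the kernel and the smoothness $\beta>d/2$ of the integrand.

This bound has three shortcomings. It gives no credit for smoothness beyond $\alpha$. It is a factor $n^{1/2}$ larger than the error of the best randomised methods. And it says nothing about discontinuous integrands, which MLMC handles without difficulty. One can address these by changing the estimator, but the estimate is then no longer the centre of the posterior.

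In this paper we address them by changing only the points. For every Sobolev kernel we construct a random quasi-uniform design with two properties: (i) the root mean-squared error gains the full factor $n^{-1/2}$, for all $\beta\geq0$ at once, and (ii) suitable realisations have the optimal worst-case rate $n^{-\beta/d}$ for $d/2<\beta<\alpha+d/2$. We need one new assumption, a positive lower bound on the density of $\Pi$, and we show that it cannot simply be dropped. The construction combines the recent solution of the Koml\'os conjecture \citep{guo} with a random walk that turns a quadrature rule into a BQ rule without changing its mean.

\section{BACKGROUND}

This section recalls MLBQ, the known rates, and the result from discrepancy theory that we use.

\paragraph{Multilevel Bayesian Quadrature}
Let $c$ be a covariance function with reproducing kernel Hilbert space (RKHS) $\cH(c)$. Under a $\mathcal{GP}(0,c)$ prior, the posterior mean of $\Pi[f]$ given exact values on a finite design $W$ is
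\[
\BQ[f]=\Pi[c(\cdot,W)]\,c(W,W)^{-1}f(W).
\]
Let $f_0,\dots,f_L=f$ be increasingly accurate approximations, and put $\Delta_l=f_l-f_{l-1}$ with $f_{-1}=0$. MLBQ gives the increments $\Delta_l$ independent $\mathcal{GP}(0,c_l)$ priors and observes $\Delta_l$ on a design $W_l$. Its posterior mean is $\MLBQ[f]=\sum_l\BQ[\Delta_l]$. We write $\Err(\MLBQ)=|\Pi[f]-\MLBQ[f]|$ and $\MSE(\MLBQ)=\E[\Err(\MLBQ)^2]$. Throughout, $\E$ and $\V$ refer to the randomness of the design, with the integrand fixed.

\paragraph{Known Convergence Rates}
Let $\|\cdot\|_s$ be the norm of the Sobolev space $W_2^s(\Omega)$, with $W_2^0=L^2$. We call a design \emph{$(n,\varrho)$-quasi-uniform} if it has at most $n$ points, every point of $\Omega$ is within $\varrho n^{-1/d}$ of it, and its points are at least $\varrho^{-1}n^{-1/d}$ apart. Suppose that $\Omega$ is a bounded box, $\Pi$ has a bounded density, $\cH(c_l)$ is norm-equivalent to $W_2^{\alpha_l}(\Omega)$, and $\Delta_l\in W_2^{\beta_l}(\Omega)$, where $\alpha_l,\beta_l>d/2$. For quasi-uniform designs and large $n_l$, the theorem of \citet{li} gives
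\begin{equation}\label{eq:old}
\Err(\MLBQ)\le\sum_{l=0}^La_l\|\Delta_l\|_{\tau_l}\,n_l^{-\tau_l/d},\qquad \tau_l:=\min\{\alpha_l,\beta_l\},
\end{equation}
with $a_l$ independent of $\Delta_l$ and $n_l$. It builds on single-level results \citep{narcowich,kanagawa,wynne}, and exponents of the same form appear in recent work on multilevel Gaussian processes \citep{salatovic}. Random designs are known to attain the worst-case rate $n^{-\alpha/d}$, in some cases up to a logarithm \citep{belhadji,krieg,mahsereci,bandoni}.

Faster rates are known in two situations. Firstly, the optimal randomised rate $n^{-\beta/d-1/2}$ \citep{bakhvalov,novak} is reached by adding a Monte Carlo estimate of the residual to the integral of an approximation; see \citet{cai} for a kernel version. The result is not the posterior mean. Secondly, superconvergence theory \citep{schaback,karvonen} applies to functions in the range of a power of the kernel's integral operator. This condition generally involves boundary conditions, and it does not follow from smoothness when only norm-equivalence is known. For particular kernels there is a gain without boundary conditions, but it does not grow with $d$. For example, surface spline interpolation has $L^1$ order $\alpha+1$ in the fill distance \citep{johnson}.

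\paragraph{Vector Balancing}
We use Theorem~1.1 of \citet{guo}: for any $b_1,\dots,b_m\in\R^k$ of Euclidean norm at most one, there are signs $z_i\in\{-1,1\}$ with
\begin{equation}\label{eq:komlos}
\Big\|\sum_iz_ib_i\Big\|_\infty<3\sqrt{2\pi}.
\end{equation}
\citet{karingula} give an elementary proof with the constant $36$, which would serve equally well.

\section{METHODOLOGY}\label{sec:method}

Since the levels are fitted separately, we construct a design for one kernel $c$. For a finite signed measure $\nu$, write $c\nu=\int c(\cdot,x)\,\nu(dx)$, and call $r_\nu=c(\Pi-\nu)$ its \emph{residual}. Then $\Pi[f]-\nu[f]=\langle f,r_\nu\rangle_{\cH(c)}$ for $f\in\cH(c)$. A rule $\nu=\sum_{y\in W}\nu_y\delta_y$ is the BQ rule on $W$ exactly when $r_\nu$ vanishes on $W$. Consequently, a rule on a finite set $Y$ that satisfies
\begin{equation}\label{eq:comp}
\nu_y\,r_\nu(y)=0\qquad\text{for all }y\in Y
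\end{equation}
is the BQ rule on $W=\{y\in Y:r_\nu(y)=0\}$.

This lets us construct the weights first and read off the design at the end. We start from a slight perturbation of $\Pi$ whose residual is positive and of size $n^{-2\alpha/d}$. We then reach \eqref{eq:comp} by random changes of mean zero, in four stages.
\begin{enumerate}
\item Draw a very large stratified sample.
\item Thin it to a quasi-uniform set, keeping the weights and the residual positive on that set.
\item Lower the residual to zero at one point of every cell of a grid. These points will belong to $W$, so the design will have no holes.
\item Run a random walk on the weights until each remaining point has zero weight or zero residual.
\end{enumerate}

\begin{proposition}\label{prop:design}
Let $\Omega=[0,1]^d$, let $\Pi$ have a density with values in $[\pi_-,\pi_+]\subset(0,\infty)$, and let $\cH(c)$ be norm-equivalent to $W_2^\alpha(\Omega)$ with $\alpha>d/2$. There is $\varrho>0$ such that, for every sufficiently large $n$, some random design is always $(n,\varrho)$-quasi-uniform and satisfies
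\[
\big|\E\,\BQ[f]-\Pi[f]\big|\le a\|f\|_0\,n^{-2\alpha/d},\qquad
\V\big[\BQ[f]\big]\le a^2\|f\|_\tau^2\,n^{-2\tau/d-1}
\]
for all $\tau\in[0,\alpha]$ and $f\in W_2^\tau(\Omega)$. The constant $a$ depends only on $c$, $\Pi$, $d$ and $\tau$.
\end{proposition}

Appendix~\ref{app:design} contains the proof. Several ingredients have precedents. The starting point is suggested by the bias formula for volume sampling \citep{belhadji}. Repeated halving by balanced signs underlies kernel thinning \citep{dwivedi} and the method of \citet{bansaljiang}, both of which produce equal-weight rules. We pass from \eqref{eq:komlos} to random signs by a minimax argument in the manner of \citet{dadush}. Stage~4 borrows the use of a randomly chosen pivot from the Gram--Schmidt walk \citep{gsw,harshaw}. What is new is the rounding to condition \eqref{eq:comp}, together with the pointwise control of the residual that makes it possible.

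\section{THEORY}

We now state the multilevel error bounds, the resulting allocation of the budget, and lower bounds. We work with zero prior means and the following assumptions.
\begin{enumerate}
\item[A1.] $\Omega=[0,1]^d$.
\item[A2.] $\Pi$ has a density with values in $[\pi_-,\pi_+]\subset(0,\infty)$.
\item[A3.] Each $\cH(c_l)$ is norm-equivalent to $W_2^{\alpha_l}(\Omega)$ for some $\alpha_l>d/2$.
\item[A4.] Each $\Delta_l$ belongs to $W_2^{\beta_l}(\Omega)$ for some $\beta_l\ge0$.
\end{enumerate}
Any compact box reduces to A1 by an affine map. The lower bound in A2 is our addition to the assumptions of \citet{li}; the density need not be continuous. Assumption~A3 is theirs, and as usual the elements of the space are taken to be continuous. It covers Mat\'ern kernels of every order and requires neither stationarity nor locality. Assumption~A4 is weaker than theirs, which requires $\beta_l>d/2$.

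\begin{theorem}\label{thm:main}
Suppose that A1--A4 hold, and let $\tau_l=\min\{\alpha_l,\beta_l\}$. There are constants $a_l$, $\varrho_l$ and $n_l^0$, depending only on $c_l$, $\beta_l$, $\Pi$ and $d$, such that the following hold whenever $n_l\ge n_l^0$ for all $l$.
\begin{enumerate}
\item[\textup{(i)}] If $\sum_ln_l^{1-2\alpha_l/d}\le1$, then independent designs from Proposition~\ref{prop:design}, which are $(n_l,\varrho_l)$-quasi-uniform and do not depend on $\beta_l$, give
\[
\MSE(\MLBQ)\le\sum_{l=0}^La_l^2\,\|\Delta_l\|_{\tau_l}^2\,n_l^{-2\tau_l/d-1}.
\]
\item[\textup{(ii)}] If every $\beta_l>d/2$, there are deterministic $(n_l,\varrho_l)$-quasi-uniform designs, independent of the increments, for which
\[
\Err(\MLBQ)\le\sum_{l=0}^La_l\,\|\Delta_l\|_{\beta_l}\,n_l^{-\min\{\alpha_l+d/2,\,\beta_l\}/d}.
\]
If $\beta_l=\alpha_l+d/2$, the $l$th term is to be multiplied by $\sqrt{\log n_l}$.
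\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition in (i) holds once the $n_l$ are large, because $\alpha_l>d/2$.

Compared with \eqref{eq:old}, part (i) gains $n_l^{-1/2}$ at each level and combines the levels through their squared errors. Since every realisation is quasi-uniform, \eqref{eq:old} remains valid as well. For $\beta_l=0$ we recover the Monte Carlo rate, so a prior that is much too smooth does not make MLBQ converge more slowly than MLMC. Part (ii) gains the same factor without randomness once $\beta_l>\alpha_l+d/2$. For example, the isotropic Mat\'ern-$5/2$ kernel in dimension three has $\alpha=4$, and the rate for smooth increments improves from $n^{-4/3}$ to $n^{-11/6}$.

Now suppose that one evaluation of $\Delta_l$ costs $C_l>0$, that the total budget is $T$, and that $\|\Delta_l\|_\tau\le A_l$ for given $A_l>0$. Define
\[
S=\sum_{l=0}^LC_l\Big(\frac{A_l}{\sqrt{C_l}}\Big)^{\frac d{\tau+d}},\qquad
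n_l^*=\frac TS\Big(\frac{A_l}{\sqrt{C_l}}\Big)^{\frac d{\tau+d}},\qquad
B(T)=S^{\frac{2\tau}d+2}\,T^{-\frac{2\tau}d-1}.
\]

\begin{theorem}\label{thm:budget}
Suppose that A1--A3 hold with $c_l=c$ and $\alpha_l=\alpha$ for all $l$, and let $0\le\tau\le\alpha$. There are $a,a'>0$, depending only on $c$, $\Pi$, $d$ and $\tau$, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] If $n_l=\lfloor n_l^*\rfloor$ meet the conditions of Theorem~\ref{thm:main}(i), then MLBQ costs at most $T$, and $\MSE(\MLBQ)\le aB(T)$ whenever $\|\Delta_l\|_\tau\le A_l$ for all $l$.
\item[\textup{(ii)}] Let all $n_l^*\ge1$. Every randomised, possibly adaptive, algorithm that evaluates the increments at total cost at most $T$ has mean-squared error at least $a'B(T)$ for some smooth increments with $\|\Delta_l\|_\tau\le A_l$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:budget}. The allocation of \citet{li} is proportional to $(A_l/C_l)^{d/(\tau+d)}$ and gives an error of order $T^{-\tau/d}$. Ours has $\sqrt{C_l}$ in place of $C_l$ and gives a root mean-squared error of order $T^{-\tau/d-1/2}$. At $\tau=0$ it has the form of the MLMC allocation.

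It remains to ask whether the cap $\alpha+d/2$ and the lower bound on the density are artefacts of our proof. The next result, proved in Appendix~\ref{app:sharp}, shows that they are not.

\begin{proposition}\label{prop:sharp}
Let $\Omega=[0,1]^d$.
\begin{enumerate}
\item[\textup{(i)}] For every $\alpha>d/2$ there is a kernel satisfying A3 with the following property. Let A2 hold, and let $\beta\ge0$ and $\varrho>0$. There is $\kappa>0$ such that, for all large $n$, every random $(n,\varrho)$-quasi-uniform design gives BQ a root mean-squared error of at least $n^{-\alpha/d-1/2}(\log n)^{-\kappa}$ on some smooth $f$ with $\|f\|_\beta=1$.
\item[\textup{(ii)}] Let $d=1$ and $c(x,y)=1+\min\{x,y\}$, so that $\alpha=1$. There is a bounded density with the following property. For every $\varrho>0$ there is $a>0$ such that, for all large $n$, some $f$ with $\|f\|_1=1$ has BQ error at least $an^{-1}(\log n)^{-5}$ on every $(n,\varrho)$-quasi-uniform design.
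\end{enumerate}
\end{proposition}

No deterministic method beats $n^{-\beta/d}$ on $W_2^\beta$, and no randomised method beats $n^{-\beta/d-1/2}$ \citep{novak}. Together with part (i), this shows that for every $\alpha$, $\beta$ and $d$ the exponents in Theorem~\ref{thm:main} are the largest that quasi-uniform designs can guarantee under A1--A4. By part (ii), the gain can disappear if the density is only bounded above.

\section{PRACTICAL CONSIDERATIONS}

The designs use no values of the integrand, so they can be prepared in advance and reused. They do not depend on the amplitude of the kernel, in the sense that rescaling $c$ leaves the BQ weights unchanged. The amplitude may therefore still be estimated at each level. Other hyperparameters, such as the length-scale, must be fixed beforehand.

Our cost model counts evaluations only. We prove that the designs exist, but we do not give an efficient sampler, and the constants produced by the proof are large.

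If the density is bounded only from above, write $\Pi=2\Pi_1-\Pi_2$, where $\Pi_2$ is uniform and $\Pi_1=(\Pi+\Pi_2)/2$. Both satisfy A2. The same combination of two MLBQ estimators then satisfies the bounds of Theorem~\ref{thm:main} with twice as many evaluations, although it is no longer a single posterior mean.

\section{CONCLUSION}

We determined the best convergence exponents that quasi-uniform designs can guarantee for MLBQ with a general Sobolev kernel. The exponent $\min\{\alpha,\beta\}$ becomes $\min\{\alpha+d/2,\beta\}$ in the worst case and $\min\{\alpha,\beta\}+d/2$ in root mean square.

Three questions remain. The first is whether designs of this quality can be sampled cheaply. The second is whether designs that are not quasi-uniform can handle every bounded density, or pass the cap $\alpha+d/2$ for every kernel. The third concerns tensor-product kernels, which are common in applications but do not satisfy A3.

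\appendix
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

\section{PROOFS}

Appendices~\ref{app:aux} and~\ref{app:round} prove three lemmas, and the later subsections prove the results of the main text in order. We write $\cH=\cH(c)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, so that $\sigma[g]=\langle g,c\sigma\rangle$. The symbol $|\cdot|_2$ denotes the Euclidean norm of a vector, or of the weights of a finitely supported measure. If $1/q$ is an integer, the \emph{$q$-cubes} are the cells of the regular partition of $\Omega$ into cubes of side $q$. Constants hidden in $\lesssim$ never depend on $n$, on a length scale or on the integrand.

\subsection{Auxiliary Results}\label{app:aux}

The first lemma collects standard estimates.

\begin{lemma}\label{lem:sob}
Let $0<q\le1$.
\begin{enumerate}
\item[\textup{(a)}] Fix $s\ge0$ and $\eta\in C_c^\infty(\R^d)$. If the functions $\eta_i=\eta((\cdot-x_i)/q)$ have disjoint supports, then $\|\sum_ib_i\eta_i\|_s\lesssim q^{d/2-s}|b|_2$.
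\item[\textup{(b)}] If $\sigma$ is supported on points at least $q$ apart, then $|\sigma|_2\lesssim q^{d/2-\alpha}\|c\sigma\|$.
\item[\textup{(c)}] If $1/q$ is a sufficiently large integer and $g\in\cH$ has a zero in every $q$-cube $Q$, then $\sum_Q\sup_Qg^2\lesssim q^{2\alpha-d}\|g\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integer $s$, (a) follows by scaling. The inequality $\|u\|_s\lesssim\|u\|_0^{1-s/k}\|u\|_k^{s/k}$, with an integer $k>s$, gives the other cases.

For (b), take $\eta$ supported in the ball of radius $1/3$ with $\eta(0)=1$, and put $u=\sum_y\sigma_y\eta((\cdot-y)/q)$. Then $|\sigma|_2^2=\sigma[u]\le\|c\sigma\|\|u\|$, and (a) applies.

For (c), let $|u|_\alpha$ be the top-order Sobolev--Slobodeckij seminorm on the unit cube. By the Bramble--Hilbert lemma \citep{dupont} and Sobolev embedding, some polynomial $p$ of degree less than $\alpha$ has $\|u-p\|_\infty\lesssim|u|_\alpha$. Since $\|\nabla p\|_\infty\lesssim\|p\|_\infty$, there is an integer $m$ such that $\|p\|_\infty\le2\sup_Z|p|$ for every set $Z$ that meets all $(1/m)$-cubes. If $u$ vanishes on such a set, then $\|u\|_\infty\le3\|u-p\|_\infty\lesssim|u|_\alpha$. For $q\le1/m$, cover $\Omega$ by cubic blocks of $m^d$ $q$-cubes, with overlap at most $2^d$. Rescale the last inequality to each block, square it, and sum.
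\end{proof}

\begin{lemma}\label{lem:signs}
Let $b_1,\dots,b_m\in\R^k$, and let $v_1,\dots,v_m$ lie in a finite-dimensional Hilbert space $E$. Suppose that $|b_i|_2\le1$ and $\|v_i\|_E\le1$. There are random signs $z_i$ of mean zero such that $\|\sum_iz_ib_i\|_\infty\le11$ always, and
\[
\E\Big\langle u,\sum_iz_iv_i\Big\rangle_E^2\le121\|u\|_E^2\qquad\text{for all }u\in E.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of sign vectors with $\|\sum_iz_ib_i\|_\infty\le11$, and write $v_z=\sum_iz_iv_i$. Let $P$ be a positive semi-definite operator on $E$ with trace one and orthonormal eigenbasis $(e_j)$. Apply \eqref{eq:komlos} to the vectors $2^{-1/2}\big(b_i,(\langle v_i,e_j\rangle_E)_j\big)$. Since $6\sqrt\pi<11$, this gives $z\in\mathcal Z$ with $\langle v_z,e_j\rangle_E^2\le36\pi$ for all $j$, and hence $\langle v_z,Pv_z\rangle_E\le36\pi$.

By the minimax theorem, a single law on $\mathcal Z$ satisfies $\E\langle v_z,Pv_z\rangle_E\le36\pi<121$ for all such $P$. Take $P$ of rank one, and multiply $z$ by an independent fair sign.
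\end{proof}

Because the last inequality is strict, the law can be given rational probabilities. Choosing the first suitable law in a fixed enumeration makes it a measurable function of the data.

\subsection{The Rounding Walk}\label{app:round}

\begin{lemma}\label{lem:round}
Let $K$ be a symmetric $m\times m$ matrix with $2I\preceq K\preceq bI$, and let $w^0,r^0\in[0,B]^m$. There is a random vector $v$, taking finitely many values, such that
\[
\E v=0,\qquad \E[vv^\top]\preceq168\,b^2B^2I,\qquad (w^0+v)_i\,(r^0-Kv)_i=0\ \text{ for all }i.
\]
\end{lemma}

\begin{proof}
\emph{The walk.} Start from $v=0$, and write $w=w^0+v$ and $r=r^0-Kv$. The first time that $w_ir_i=0$, the index $i$ is \emph{finished}. It is then labelled \emph{kept} if $r_i=0$ and \emph{dropped} otherwise, and the label is permanent. At most one unfinished index is the \emph{pivot}, and the others are \emph{waiting}. The pivot remains the pivot until it finishes.

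Let $D$ be the diagonal indicator matrix of the waiting indices, so that $I\preceq K-D\preceq bI$. Let $R$ be the inverse of the principal submatrix of $K-D$ on the indices not dropped, padded with zeros. Then
\[
u^\top Ru=\max\big\{2u^\top\xi-\xi^\top(K-D)\xi:\ \xi_i=0\text{ for all dropped }i\big\}.
\]
The waiting set only shrinks and the dropped set only grows, so $R$ is non-increasing in the positive semi-definite order. Moreover $0\preceq R\preceq I$, and $R_{xx}\ge1/b$ if $x$ is not dropped.

A \emph{step} with pivot $x$ adds $tRe_x$ to $v$. On the indices not dropped we have $KRe_x=e_x+DRe_x$. The step therefore preserves $w_i$ for dropped $i$, $r_i$ for kept $i$, and $w_i+r_i$ for waiting $i$. It changes $(w_x,r_x)$ by $(tR_{xx},-t)$. The values of $t$ that leave $w_i,r_i\ge0$ for all unfinished $i$ thus form a compact interval with $0$ in its interior. We choose $t$ from its two endpoints, with mean zero. Each step finishes at least one index.

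We call the indices in uniformly random order, revealed one at a time. If the index called is still waiting, it becomes the pivot, and its \emph{turn} consists of steps until it finishes. The process $v$ is a martingale with at most $m$ steps, and it ends with $w_ir_i=0$ for all $i$. It remains to bound the covariance.

\emph{The length of a turn.} When $x$ becomes the pivot, $w_x+r_x=w_x^0+r_x^0\le2B$. The quantity $w_x+R_{xx}r_x$ is preserved by a step and cannot increase when $R$ is updated. Hence $0\le r_x\le2bB$ throughout the turn, including after its last step. Since $r_x$ is a martingale with increments $-t$, at any moment of the turn
\begin{equation}\label{eq:turn}
\E\Big[\sum_{\text{remaining steps of the turn}}t^2\ \Big|\ \text{past}\Big]\le\Gamma:=4b^2B^2.
\end{equation}

\emph{The variance of a turn.} Fix a unit vector $u$, and put $g=Ru$ and $\theta=u^\top Ru\in[0,1]$. If $R'$ occurs later than $R$, then $0\preceq R-R'\preceq I$, so
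\begin{equation}\label{eq:mono}
|g-g'|_2^2\le\theta-\theta'.
\end{equation}
Let $U_k$ be the set of indices not yet called when $k$ of them remain. Let $g^k$ and $\theta_k$ be the values just before the next call, with $\theta_0$ the final value. Put $p_k=\E\sum_{i\in U_k}(g_i^k)^2$.

A step in the turn of the next index $x$ changes $u^\top v$ by $tg_x$, and \eqref{eq:mono} gives $g_x^2\le2(g^k_x)^2+2(\theta_k-\theta)$. As $x$ is uniform on $U_k$, \eqref{eq:turn} shows that the first term contributes at most $2\Gamma p_k/k$ to the variance. For the second, write $\theta_k-\theta$ as the sum of the decrements of $\theta$ so far in the turn. Each decrement multiplies the sum of $t^2$ over the later steps of the turn. By \eqref{eq:turn}, the contribution is at most $2\Gamma\E[\theta_k-\theta_{k-1}]$. Summing over the turns gives
\begin{equation}\label{eq:sumturns}
\E(u^\top v)^2\le2\Gamma\Big(1+\sum_{k=1}^m\frac{p_k}k\Big).
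\end{equation}

\emph{The sum over turns.} Let $k\le j$. Given the past when $j$ indices remain, $U_k$ is a uniform $k$-subset of $U_j$. With \eqref{eq:mono}, this gives
\begin{equation}\label{eq:rec}
p_k\le2(k/j)p_j+2\E[\theta_j-\theta_k].
\end{equation}
Set $m_0=m$ and $m_{i+1}=\lfloor m_i/4\rfloor$, stopping at zero, and let $\varepsilon_i=\E[\theta_{m_i}-\theta_{m_{i+1}}]$. Then $\sum_i\varepsilon_i\le1$, $p_m\le1$ and $p_{m_{i+1}}\le p_{m_i}/2+2\varepsilon_i$, so $\sum_ip_{m_i}\le6$. If $m_{i+1}<k\le m_i$, then $k>m_i/4$, and \eqref{eq:rec} gives $p_k/k\le(2p_{m_i}+8\varepsilon_i)/m_i$. Therefore $\sum_kp_k/k\le12+8$, and \eqref{eq:sumturns} is at most $42\Gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}\label{app:design}

Let $h$ be the power of $1/2$ with $h^{-d}\le n<(2/h)^d$. We will fix constants $M_1$, $\Lambda$ and $M_2$, in this order, depending only on $c$, $d$ and $\pi_\pm$. Both $M_1$ and $M_2$ are powers of two. Put
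\[
h_1=M_1h,\qquad\lambda=\Lambda h^{2\alpha},\qquad h_2=M_2h.
\]
The symbol $\lesssim$ hides no dependence on any of these constants until it has been fixed, unless shown by a subscript. We take $n$ large enough for Lemma~\ref{lem:sob}(c) to apply to $h_1$ and $h_2$.

On the signed measures supported by a finite set $Y$, we use the Hilbert norm
\[
\|\sigma\|_*^2=|\sigma|_2^2+h^{d-2\alpha}\|c\sigma\|^2.
\]
With the convention that $\|f\|=\infty$ for $f\notin\cH$,
\begin{equation}\label{eq:dual}
\sigma[f]^2\le\|\sigma\|_*^2\,\min\Big\{\sum_{y\in Y}f(y)^2,\ h^{2\alpha-d}\|f\|^2\Big\}.
\end{equation}
A random change $\nu\mapsto\nu+\sigma$ of a positive measure $\nu$ has \emph{size} $\kappa$ if, given the past, $\E\sigma=0$ and
\begin{equation}\label{eq:size}
\E\,\sigma[f]^2\le\kappa\min\big\{h^d\nu[f^2],\ h^{2\alpha+d}\|f\|^2\big\}\qquad\text{for all }f.
\end{equation}

\paragraph{The Starting Measure}
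The functions $c(\phi\Pi)$ with $\phi$ continuous are dense in $\cH$. Indeed, a function $g$ orthogonal to all of them has $\Pi[g^2]=0$, and so vanishes. By approximating the constant $5/2\in\cH$, we can fix a continuous $\phi$, independent of $n$, with $2\le c(\phi\Pi)\le3$ on $\Omega$. Take $n$ so large that $\lambda\|\phi\|_\infty\le1/2$, and put
\[
\Pi'=(1-\lambda\phi)\Pi.
\]
This measure has density in $[\pi_-/2,3\pi_+/2]$, and $2\lambda\le r_{\Pi'}\le3\lambda$.

\paragraph{Stage 1: Sampling}
Split each $h$-cube into $2^J$ congruent cubes, where $J$ is a multiple of $d$. From each small cube $F$, independently draw one point from the normalised restriction of $\Pi'$, and give it weight $\Pi'(F)$. The resulting measure $\nu$ has $\E\nu=\Pi'$ and $\V[\nu[f]]\lesssim h^d\|f\|_0^2$. Since $\cH$ embeds in a H\"older space, the map $x\mapsto c(\cdot,x)\in\cH$ is uniformly continuous. We can therefore take $J$ so large that, for every outcome,
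\begin{equation}\label{eq:stage1}
\|r_\nu-r_{\Pi'}\|\le h^{\alpha+d/2},\qquad\|r_\nu-r_{\Pi'}\|_\infty\le h^{2\alpha}.
\end{equation}
In particular, $\V[\nu[f]]\le h^{2\alpha+d}\|f\|^2$.

\paragraph{Stage 2: Thinning}
From now on, $\nu$ denotes the current measure and $Y$ its support. We proceed in rounds. Each round forms disjoint pairs of points, deletes one point of each pair, and doubles the weight of the other. It also multiplies some weights by \emph{correction factors} close to one.

At the start of each of the first $J$ rounds, every $h$-cube holds $N$ points, where $N=2^J,2^{J-1},\dots,2$ in turn. We pair these points within the cube. After $J$ rounds, each $h$-cube holds one point.

Call two $h$-cubes adjacent if their closures meet. The adjacency graph has degree less than $3^d$, so its edges split into $\chi=2\cdot3^d$ matchings. We use one further round for each matching, in which the points of two matched cubes are paired if both are still present. In these rounds we set $N=1$. At the end, no two adjacent cubes are occupied, so $Y$ has at most $n$ points and they are at least $h$ apart.

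A deleted point has a partner within sup-distance $2h$ that survives the round. Hence, at all times, every point of $\Omega$ is within sup-distance $(2\chi+1)h$ of $Y$, and so
\begin{equation}\label{eq:dense}
\text{every axis-parallel cube in $\Omega$ of side $(4\chi+3)h$ meets $Y$.}
\end{equation}

\emph{Half-rounds.} An $h_1$-cube $Q$ with lowest corner $x_Q$ has a first \emph{core} $x_Q+h_1[0,\frac14)^d$ and a second core $x_Q+h_1[\frac12,\frac34)^d$. We require $M_1\ge8(4\chi+3)$. First and second cores are at sup-distance at least $h_1/4>2h$, so no pair meets cores of both kinds. We split each round in two. The first half treats the pairs that avoid all first cores, and makes its corrections on the first cores. The second half treats the other pairs, and makes its corrections on the second cores.

Consider one half-round, and put $w=h^d/N$. Assume inductively that the product of the correction factors applied so far to any point lies in $[1/2,2]$. Then
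\begin{equation}\label{eq:weights}
w/A\le\nu_y\le Aw\quad(y\in Y),\qquad A:=\max\{4/\pi_-,\ 3\cdot2^\chi\pi_+\}.
\end{equation}
Every core has mass $\gtrsim h_1^d$. In the first $J$ rounds this holds because each $h$-cube has at least $N/2$ points, and afterwards it follows from \eqref{eq:dense}. Let $\rho_Q$ be the restriction of $\nu$ to the core of $Q$ now in use, normalised to a probability measure.

\emph{The move of one pair.} For a pair $p=\{y,y'\}$ treated in this half-round, define
\[
\sigma_p=\nu_y\delta_y-\nu_{y'}\delta_{y'}-\sum_Qb_{pQ}\,\rho_Q.
\]
The coefficients $b_p=(b_{pQ})_Q$ are chosen by orthogonal projection, so that $g=c\sigma_p$ is orthogonal to every $c\rho_Q$. Then $\rho_Q[g]=0$, so the continuous function $g$ has a zero in every $h_1$-cube. Lemma~\ref{lem:sob}(c) gives
\[
\|g\|^2=\sigma_p[g]=\nu_yg(y)-\nu_{y'}g(y')\lesssim wh_1^{\alpha-d/2}\|g\|,
\]
and hence $\|g\|\lesssim wh_1^{\alpha-d/2}$.

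To bound $b_p$, take disjointly supported bumps $0\le\eta_Q\le1$ of scale $h_1$, with $\eta_Q=1$ on the core of $Q$ in use. Put $u=\sum_Qb_{pQ}\eta_Q$. By Lemma~\ref{lem:sob}(a),
\[
|b_p|_2^2=\nu_yu(y)-\nu_{y'}u(y')-\langle u,g\rangle\lesssim w|b_p|_2.
\]
Each $h_1$-cube holds at most $NM_1^d$ points of $Y$. Using Lemma~\ref{lem:sob}(c) once more, we obtain
\begin{equation}\label{eq:columns}
|b_p|_2\lesssim w,\qquad\sum_{x\in Y}g(x)^2\lesssim_{M_1}h^{4\alpha}/N,\qquad\|\sigma_p\|_*\lesssim_{M_1}w.
\end{equation}

\emph{The choice of signs.} Apply Lemma~\ref{lem:signs} as follows. The Euclidean vector of the pair $p$ is the concatenation of $b_p$ and $(c\sigma_p(x))_{x\in Y}$, each divided by $\sqrt2$ times the bound on its norm from \eqref{eq:columns}. The Hilbert space vector is $\sigma_p$ divided by the bound on $\|\sigma_p\|_*$. Replace $\nu$ by $\nu+\sum_pz_p\sigma_p$. The pairs avoid the cores in use, so this deletes one point of each pair and doubles the weight of the other. In addition:
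\begin{itemize}
\item the weights in each core are multiplied by a factor whose distance from $1$ is $\lesssim w/h_1^d=1/(NM_1^d)$;
\item the residual changes by $\lesssim_{M_1}h^{2\alpha}N^{-1/2}$ at every point of $Y$;
\item by \eqref{eq:dual} and \eqref{eq:weights}, the change has size $\lesssim_{M_1}1/N$.
\end{itemize}
The sums of $1/N$ and of $N^{-1/2}$ over all half-rounds are bounded in terms of $d$ alone. We fix $M_1$ so large that the bounds in the first item sum to at most $1/2$. Every product of correction factors then lies in $[1/2,e^{1/2}]$, which closes the induction.

By \eqref{eq:stage1} and the second item, $|r_\nu-r_{\Pi'}|\le C'h^{2\alpha}$ on the final set $Y$, where $C'$ does not depend on $\Lambda$. We fix $\Lambda=C'$. Stage~2 thus has total size $\lesssim1$ and ends with
\[
h^d/A\le\nu_y\le Ah^d,\qquad\lambda\le r_\nu(y)\le4\lambda\qquad(y\in Y).
\]
The set $Y$ is fixed from here on.

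\paragraph{Stage 3: A Zero in Every Cell}
In each $h_2$-cube $Q$, place two bumps $0\le\eta_{Q,1},\eta_{Q,2}\le1$ of scale $h_2$. They have disjoint supports in the interior of $Q$, and each equals $1$ on a cube of side $h_2/4$. If $M_2\ge4(4\chi+3)$, these cubes meet $Y$ by \eqref{eq:dense}. Hence
\[
t_{Q,i}:=\min\big\{r_\nu(y)/\eta_{Q,i}(y):\ y\in Y,\ \eta_{Q,i}(y)>0\big\}\in(0,4\lambda].
\]
Put $u_Q=t_{Q,1}\eta_{Q,1}-t_{Q,2}\eta_{Q,2}$, and let $\sigma_Q$ be the measure on $Y$ with $c\sigma_Q=u_Q$ on $Y$. Kernel interpolation is an orthogonal projection, so Lemma~\ref{lem:sob}(a) and (b) give
\[
\|c\sigma_Q\|\le\|u_Q\|\lesssim M_2^{d/2-\alpha}h^{\alpha+d/2},\qquad|\sigma_Q|_2\le\|\sigma_Q\|_*\lesssim M_2^{d/2-\alpha}h^d.
\]
Since $\alpha>d/2$, we can fix $M_2$ so that $\|\sigma_Q\|_*\le h^d/(22A)$. Apply Lemma~\ref{lem:signs} to the measures $22Ah^{-d}\sigma_Q$, with their weight vectors as the Euclidean vectors. Replace $\nu$ by $\nu+\sum_Qz_Q\sigma_Q$.

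This change has size $\lesssim1$ and moves each weight by at most $h^d/(2A)$. On $Y\cap Q$, the new residual is the old one minus $z_Qu_Q$. For either sign, it is non-negative and vanishes at a point attaining $t_{Q,1}$ or $t_{Q,2}$. We now have
\begin{equation}\label{eq:stage3}
h^d/(2A)\le\nu_y\le2Ah^d,\qquad0\le r_\nu(y)\le8\lambda\qquad(y\in Y),
\end{equation}
and the set $Z=\{y\in Y:r_\nu(y)=0\}$ meets every $h_2$-cube.

\paragraph{Stage 4: Rounding}
For $v\in\R^{Y\setminus Z}$, let $\sigma_v$ be the measure on $Y$ that has weights $v$ on $Y\setminus Z$ and satisfies $c\sigma_v=0$ on $Z$. On $Y\setminus Z$ we have $c\sigma_v=\tilde Kv$, where $\tilde K$ is the posterior covariance matrix given $Z$, and $v^\top\tilde Kv=\|c\sigma_v\|^2$. Each $h_2$-cube holds at most $M_2^d$ points of $Y$, so Lemma~\ref{lem:sob}(c) gives
\[
\|c\sigma_v\|^2=\sum_{y\in Y\setminus Z}v_y\,c\sigma_v(y)\lesssim|v|_2\,h^{\alpha-d/2}\|c\sigma_v\|.
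\]
Combining this with Lemma~\ref{lem:sob}(b), we find
\[
|v|_2\le|\sigma_v|_2\lesssim h^{d/2-\alpha}\|c\sigma_v\|\lesssim|v|_2.
\]
Thus $\|\sigma_v\|_*\lesssim|v|_2$, and there are constants $\gamma,b>0$ such that $K=\gamma h^{d-2\alpha}\tilde K$ satisfies $2I\preceq K\preceq bI$. By \eqref{eq:stage3}, the vectors $w^0=h^{-d}\nu$ and $r^0=\gamma h^{-2\alpha}r_\nu$ on $Y\setminus Z$ have non-negative entries bounded by a constant.

Take $v$ from Lemma~\ref{lem:round}, and replace $\nu$ by $\nu+h^d\sigma_v$. By \eqref{eq:dual} and \eqref{eq:stage3}, this change has size $\lesssim1$. On $Y\setminus Z$, the new weights and residual are constant multiples of $w^0+v$ and $r^0-Kv$. On $Z$, the residual is still zero. Hence \eqref{eq:comp} holds, and $\nu$ is the BQ rule on $W=\{y\in Y:r_\nu(y)=0\}$. Since $Z\subseteq W\subseteq Y$, this design is $(n,\varrho)$-quasi-uniform with $\varrho=2\sqrt dM_2$.

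\paragraph{Bias and Variance}
Every change had conditional mean zero, so $\E\nu=\Pi'$ at all times. The bias is therefore $-\lambda\Pi[\phi f]$, which gives the first claim. The design is a subset of the sample from Stage~1, so altering $f$ on a null set leaves the estimator unchanged almost surely.

Martingale increments are orthogonal, the sizes in Stages~2--4 sum to a constant, and $\E\,\nu[f^2]=\Pi'[f^2]\lesssim\|f\|_0^2$ in \eqref{eq:size}. Including Stage~1, we obtain
\[
\V\big[\BQ[f]\big]\lesssim h^d\|f\|_0^2\qquad\text{and}\qquad\V\big[\BQ[f]\big]\lesssim h^{2\alpha+d}\|f\|_\alpha^2.
\]
These bound the linear map $f\mapsto\BQ[f]-\E\,\BQ[f]$ from $L^2(\Omega)$ and from $W_2^\alpha(\Omega)$ into the square-integrable random variables. The interpolation space between the two with parameter $\tau/\alpha$ is $W_2^\tau(\Omega)$. Hence $\V[\BQ[f]]\lesssim h^{2\tau+d}\|f\|_\tau^2$, which is the second claim.\qed

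\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) The variances of the levels add, by independence. Since $\tau_l\le\alpha_l$, Proposition~\ref{prop:design} bounds the bias of level $l$ by
\[
a_l'\|\Delta_l\|_{\tau_l}\,n_l^{-\tau_l/d-1/2}\cdot n_l^{1/2-\alpha_l/d}
\]
for a constant $a_l'$. By the Cauchy--Schwarz inequality and the condition on the $n_l$, the square of the total bias is at most $\sum_la_l'^2\|\Delta_l\|_{\tau_l}^2n_l^{-2\tau_l/d-1}$. Adding the variances proves (i).

(ii) By the triangle inequality it suffices to treat one level, so we omit $l$. If $\beta\le\alpha$, then \eqref{eq:old} applies to any realisation of the design.

Let $\beta>\alpha$. The embedding $W_2^\beta(\Omega)\to\cH$ has non-increasing singular values $s_j\lesssim j^{-(\beta-\alpha)/d}$, as one sees by extending to a torus and truncating the Fourier series. Take an orthonormal basis $(e_j)$ of $W_2^\beta(\Omega)$ for which $(e_j/s_j)$ is orthonormal in $\cH$. Let $r$ be the residual of the BQ rule on the random design $W$. The squared worst-case error on the unit ball of $W_2^\beta(\Omega)$ is
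\[
e(W)^2=\sum_j\langle e_j,r\rangle^2\le\sum_{j\le n}\langle e_j,r\rangle^2+s_n^2\|r\|^2.
\]
Proposition~\ref{prop:design} with $\tau=\alpha$ gives $\E\langle e_j,r\rangle^2\lesssim s_j^2n^{-2\alpha/d-1}$, and \eqref{eq:old} gives $\|r\|\lesssim n^{-\alpha/d}$. Therefore
\[
\E\,e(W)^2\lesssim n^{-2\alpha/d-1}\sum_{j\le n}j^{-2(\beta-\alpha)/d}+n^{-2\beta/d}.
\]
The right side is of order $n^{-2\beta/d}$, $n^{-2\beta/d}\log n$ or $n^{-2\alpha/d-1}$, according as $\beta$ is less than, equal to or greater than $\alpha+d/2$. Choose a realisation with $e(W)^2\le\E\,e(W)^2$.\qed

\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

The definitions give
\begin{equation}\label{eq:alloc}
\sum_lC_ln_l^*=T,\qquad A_l^2(n_l^*)^{-2\tau/d-2}=C_l\,B(T)/T.
\end{equation}
Hence $\sum_lA_l^2(n_l^*)^{-2\tau/d-1}=B(T)$. Since $n_l^*/2\le n_l\le n_l^*$, part (i) follows from Theorem~\ref{thm:main}(i).

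For (ii) we apply the argument of \citet{bakhvalov} to all levels at once. Let $m_l=\lceil(2n_l^*)^{1/d}\rceil^d$, so that $2n_l^*\le m_l\le2^{d+1}n_l^*$. Partition $\Omega$ into $m_l$ equal cubes, and let $\eta_{li}$ be a rescaled copy of a fixed non-negative bump inside the $i$th cube. With independent fair signs $z_{li}$, put
\[
\Delta_l=\varepsilon A_lm_l^{-\tau/d}\sum_{i=1}^{m_l}z_{li}\eta_{li}.
\]
By Lemma~\ref{lem:sob}(a), a small constant $\varepsilon$ ensures that $\|\Delta_l\|_\tau\le A_l$. We have $\Pi[f]=\sum_{l,i}z_{li}\theta_{li}$ for numbers $\theta_{li}$ which, by A2 and \eqref{eq:alloc}, satisfy
\[
\theta_{li}^2\gtrsim A_l^2m_l^{-2\tau/d-2}\gtrsim C_l\,B(T)/T.
\]
Fix the internal randomness of the algorithm, and let each evaluation reveal the sign of the cube in which it falls. Given all that is revealed, the other signs remain independent and fair. The conditional mean-squared error is thus at least the sum of $\theta_{li}^2$ over the unrevealed signs. The costs $C_l$ of these signs total at least $\sum_lC_lm_l-T\ge T$, so this sum is $\gtrsim B(T)$. Averaging over the internal randomness, some fixed choice of signs has mean-squared error $\gtrsim B(T)$.\qed

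\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) We build a kernel that ties the error on certain smooth functions to the error on narrow bumps. Fix a smooth non-zero $\eta\ge0$ supported in $(0,1)^d$. For $j=(k,i)$ with $k\ge3$ and $i\in\{0,1\}$, let
\[
\psi_j(x)=2^{-k(\alpha-d/2)}\eta\big(2^kx-(i,0,\dots,0)\big).
\]
These functions are supported in $[0,\frac14]^d$, with $\|\psi_j\|_\alpha\lesssim1$ and $\Pi[\psi_j]\gtrsim2^{-k(\alpha+d/2)}$. Let $\zeta_j$ be copies of $\eta$, normalised in $L^2$, on disjoint cubes of side $k^{-2}/2$ in $[\frac12,1]^d$. Then $\|\zeta_j\|_s\lesssim_sk^{2s}$.

Let $c_0$ be the Mat\'ern kernel of order $\alpha-d/2$, and define
\[
c(x,y)=c_0(x,y)+\sum_j\gamma_ju_j(x)u_j(y),\qquad u_j=\zeta_j+\psi_j,\qquad\gamma_j=k^{-4\alpha-2}.
\]
The sum $G=\sum_j\gamma_j\|u_j\|_{\cH(c_0)}^2$ is finite, and $c_0\preceq c\preceq(1+G)c_0$ as kernels. Hence $c$ satisfies A3. By the disjointness of the supports,
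\[
\int_\Omega c(\cdot,y)\zeta_j(y)\,dy=g_j+\gamma_j\psi_j,\qquad g_j:=\int_\Omega c_0(\cdot,y)\zeta_j(y)\,dy+\gamma_j\zeta_j.
\]
The integral in $g_j$ is the convolution of $\zeta_j\in C_c^\infty(\R^d)$ with an integrable function. So $g_j$ is smooth, with $\|g_j\|_\beta\lesssim k^{2\beta}$.

Let $r$ be the residual of BQ on an $(n,\varrho)$-quasi-uniform design. It vanishes on the design, so Lemma~\ref{lem:sob}(c) and \eqref{eq:old} give $\|r\|_0\lesssim n^{-\alpha/d}\|r\|\lesssim n^{-2\alpha/d}$. Therefore
\begin{equation}\label{eq:tie}
\big|\langle g_j,r\rangle+\gamma_j\langle\psi_j,r\rangle\big|=\Big|\int_\Omega\zeta_jr\Big|\lesssim n^{-2\alpha/d}.
\end{equation}
Take the least $k\geq 3$ with $2\sqrt d\,2^{-k}<\varrho^{-1}n^{-1/d}$. The disjoint supports of $\psi_{(k,0)}$ and $\psi_{(k,1)}$ together contain at most one design point. For one of these two indices $j$, the random design therefore misses the support of $\psi_j$ with probability at least $1/2$. On that event, $\langle\psi_j,r\rangle=\Pi[\psi_j]\gtrsim n^{-\alpha/d-1/2}$. Since $\alpha>d/2$ and $k\asymp\log n$, \eqref{eq:tie} then gives $|\langle g_j,r\rangle|\gtrsim\gamma_jn^{-\alpha/d-1/2}$ for large $n$. The claim follows with $f=g_j/\|g_j\|_\beta$ and $\kappa=4\alpha+2\beta+3$.

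(ii) For each $j\ge1$, take $m_j=\lfloor2^j/(16j^2)\rfloor$ open intervals of length $8\cdot2^{-j}$, called $j$-blocks. Their total length is at most $\sum_j1/(2j^2)<1$, so all the blocks can be placed disjointly in $[0,1]$. Let $\Pi$ be uniform on the union of their central eighths. Its density is bounded, and is at least one on this union.

Given $n$, choose $j$ so that $q=2^{-j}\in[2\varrho/n,4\varrho/n)$. Let $x_i$ be the centres of the $j$-blocks, and let $E$ be the union of their central eighths. Its length is $|E|=m_jq\asymp(\log n)^{-2}$. Fix a smooth $\eta$ supported in $(-3,3)$ with $\eta(t)=-t^2$ on $[-2,2]$, and put
\[
g=q^2\sum_i\eta\big((\cdot-x_i)/q\big).
\]
Lemma~\ref{lem:sob}(a) gives $\|g\|_1\lesssim q|E|^{1/2}$.

Let $W$ be $(n,\varrho)$-quasi-uniform. The posterior mean $\tilde m$ of $g$ is linear between consecutive design points, which are at most $q$ apart. Beyond the outermost points, it is a multiple of the nearest observed value. Thus $\tilde m(x)$ depends only on values of $g$ within distance $q$ of $x$, and $g=\tilde m=0$ outside the $j$-blocks.

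If $x\in E$ lies between consecutive design points $y$ and $y'$, then
\[
g(x)-\tilde m(x)=(x-y)(y'-x)\ge\operatorname{dist}(x,W)^2.
\]
As $W$ has at most $n$ points, at least half of $E$ is at distance $|E|/(4n)$ or more from $W$. Hence $\Pi[g]-\BQ[g]\ge|E|^3/(32n^2)$. For $f=g/\|g\|_1$, the error is $\gtrsim|E|^{5/2}n^{-1}\asymp n^{-1}(\log n)^{-5}$.\qed

\end{document}
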